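# The LLM-Call Complexity of LLM-Embedded Simulation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a large language model (LLM) makes the decisions inside a simulator, the main cost of policy search is the number of LLM calls. Jin and Gao (2026) reach an $\epsilon$-stationary policy with $O(\epsilon^{-5/2})$ calls by maximal coupling and with $O(\epsilon^{-2})$ calls by first-switch conditioning. Both methods need action scores. The second also needs action probabilities that vary continuously with the policy, which text prompts do not provide. We determine the optimal number of calls for text prompts. Suppose that there are $d$ policy parameters and $m$ behavioral events, and that moving the policy by $r$ changes some prompt with probability $O(r^\kappa)$. For $d$ between $\operatorname{polylog}(m/\epsilon)$ and order $\epsilon^{-1/2}$, and with subexponentially many runs of the physical simulator, the minimax number of calls is $\widetilde\Theta(m\,d^{2-\kappa}\epsilon^{-(3-\kappa)})$. In the usual case $\kappa=1$, this is $\widetilde\Theta(md\epsilon^{-2})$. The upper bound uses only sampled actions, while the lower bound allows score access. The saving comes from reusing LLM responses across iterations. We also prove that maximal coupling already has the best possible accuracy exponents for a single gradient and for the number of simulator runs.

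## 1 Introduction

Operational simulators combine physical dynamics with decisions made by customers or other agents. An LLM can supply those decisions. The simulator describes a situation in a prompt, receives an action, and continues. The two parts have very different costs, since updating an inventory takes a few arithmetic operations and each decision takes an evaluation of a large model. The basic complexity question is therefore how many LLM calls are needed to optimize a policy.

Jin and Gao (2026) give three upper bounds. Independent sampling needs $O(\epsilon^{-3})$ calls. Maximal coupling needs $O(\epsilon^{-(3-\kappa/2)})$ when a perturbation of size $r$ causes $O(r^\kappa)$ action switches on average. First-switch conditioning needs $O(\epsilon^{-2})$ when the action probabilities are pathwise Lipschitz in the policy. The last two methods require the LLM's scores, and no lower bound for optimization is given.

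The pathwise condition is restrictive because prompts are text. A product page shows an item as in stock or out of stock, so a small policy change either leaves the prompt unchanged or changes it abruptly. We show that in this setting no gradient estimator attains the canonical Monte Carlo rate, even with scores.

Discreteness also helps, because an unchanged prompt need not be submitted again. We keep a fixed collection of simulated scenarios throughout the search and store their responses. A step of length $r$ then requires new calls in only an $O(r^\kappa)$ fraction of the scenarios. Switch sparsity thus lowers both the variance of a gradient estimate and the cost of updating it. This doubles its effect on the accuracy exponent.

Our contributions are as follows.

- We show that a response cache reduces the exponent for LLM calls from $3-\kappa/2$ to $3-\kappa$. The method uses sampled actions, allows discontinuous sample paths, and needs polynomially many simulator runs.
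- We introduce transcript splitting, which reduces the dimension factor from $d^2$ to $d^{2-\kappa}$ at the expense of additional runs without LLM calls.
- We prove a lower bound that matches in accuracy, dimension, horizon, and the problem constants, up to logarithms. It holds with score access, so scores do not improve the minimax order.
- We prove that the accuracy exponents of maximal coupling are optimal for estimating one gradient and for the number of simulator runs.

**Related work.** The effect of common random numbers on finite differences and stochastic approximation is classical (Glasserman and Yao, 1992; L'Ecuyer and Yin, 1998). Cao et al. (2026) obtain minimax accuracy exponents for strongly convex problems with coupled outputs. These results charge for every simulation, whereas we separate runs from calls. Lee (2027) studies the coupling of two different distributions from samples. We share a response only between identical prompts.

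Our algorithm combines several known ideas. Fixing the scenarios is sample-path optimization (Robinson, 1996). Calling an expensive oracle only when its input changes appears in Kalai and Vempala (2005). Alizadeh et al. (2026) and Zhang et al. (2026) use caching to save LLM calls in applications. Our estimators build on simultaneous perturbation (Spall, 1992), conditional Monte Carlo (Fu and Hu, 1997), and multilevel splitting (Glasserman et al., 1999). Andelfinger and Cai (2026) also average over perturbations with a common control flow. The recursion over eigenspaces is adapted from robust mean estimation (Lai et al., 2016).

The lower bound uses sequentially hidden directions, as in Carmon et al. (2020) and Arjevani et al. (2023). It also uses the $d^2$ cost of learning a direction from noisy values (Shamir, 2013). Recent lower bounds treat function-value oracles with reusable samples (Xia and Yuan, 2026) and stationarity in fixed dimension (arXiv:2612.42959). Our instance must also satisfy switch sparsity and stay hard when simulator runs are free, so we construct it in full.

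Section 2 states the model, Section 3 presents the algorithm, and Section 4 gives the bounds. Section 5 concludes. All proofs are in Appendix A.

## 2 Problem Formulation

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm and $\Pi_V$ for projection onto $V$. The letter $C$ and the relations $\lesssim,\gtrsim$ refer to absolute constants.

Let $\Theta\subseteq\mathbb R^d$ be closed and convex, and let $\theta_0\in\Theta$. The simulator has a random physical seed $\xi$. Given $\theta$, $\xi$, and the earlier actions, it produces at each event $e=1,\dots,m$ a prompt $C_e$, which is a finite string. The LLM draws an action $A_e\sim P_e(\cdot\mid C_e)$ from a finite set. Inactive events have a null prompt and a null action. The simulator finally returns a loss with mean $J(\theta)$.

An algorithm has two operations.

- A **run** executes the simulator at a chosen policy, with a new or previously used seed, and with actions supplied by the algorithm. It reveals the prompts and the loss, but not the seed.
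- A **call** submits a prompt produced by some run. It returns a draw from $P_e(\cdot\mid C_e)$ under *sampled-action access*, and the whole probability vector under *score access*.

A *scenario* $\omega$ consists of a seed and an independent response $A_{e,C}\sim P_e(\cdot\mid C)$ for every event $e$ and prompt $C$. It is implemented by calling the LLM when a response is first needed and storing the result. Let $F(\theta,\omega)$ be the resulting loss, and let $\tau(\theta,\omega)=(C_1,A_1,\dots,C_m,A_m)$ be the *transcript*. A trajectory reads one response at each event, so it has the correct law and $\mathbb EF(\theta,\omega)=J(\theta)$.

The following assumptions hold for all $\theta,\theta'$ within distance $c_0>0$ of $\Theta$.

**Assumption 1.** $\|\nabla J(\theta)-\nabla J(\theta')\|\le L_J\|\theta-\theta'\|$, and $J(\theta_0)-\inf_\Theta J\le\Delta$.

**Assumption 2.** $|F(\theta,\omega)-F(\theta',\omega)|\le L_f\|\theta-\theta'\|+B\,\mathbf 1\{\tau(\theta,\omega)\ne\tau(\theta',\omega)\}$.

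**Assumption 3.** $\mathbb P\big(\tau(\theta,\omega)\ne\tau(\theta',\omega)\big)\le\lambda\|\theta-\theta'\|^\kappa$, where $0<\kappa\le1$.

**Example.** Suppose that the prompts depend on $\theta$ only through $m$ comparisons between a stock level and a fresh demand. Let each demand have density at most $p$, and let each stock level be $\ell$-Lipschitz in $\theta$ given the earlier outcomes. A union bound over the first differing comparison gives Assumption 3 with $\kappa=1$ and $\lambda=mp\ell$. No regularity of the LLM is needed.

Put $\eta=1/(2L_J)$ and $\mathcal G_\eta(\theta)=\eta^{-1}[\theta-\Pi_\Theta(\theta-\eta\nabla J(\theta))]$. A policy is *$\epsilon$-stationary* if $\|\mathcal G_\eta(\theta)\|^2\le\epsilon$. We fix a failure probability $\delta\le1/2$ and write

$$
\gamma=\sqrt\epsilon,\qquad
\Lambda=\log\Big(10+d+m+\frac1\delta+\frac{L_J(\Delta+B)}\epsilon+\frac1{\lambda(\gamma/L_J)^\kappa}\Big).
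$$

Throughout, $\epsilon\le\epsilon_0/d^2$, where $\epsilon_0>0$ is sufficiently small and depends only on $L_J,L_f,\Delta,B,\lambda,\kappa,c_0$.

**Remark.** Assumption 3 concerns prompt switches, and it implies the action-switch sparsity of Jin and Gao (2026). It does not imply their pathwise stability. Suppose that stability holds for every seed with text prompts. Along a coordinate segment, the action probabilities after a given action history are then continuous and take countably many values, so they are constant. Their LLM experiment avoids this by averaging over a coin that selects one of two prompts. Simulating that coin gives Assumption 3 with $\kappa=1$.

## 3 Gradient Estimation

Fix $x\in\Theta$, a radius $r$, and a subspace $V$ of dimension $k$ with orthonormal basis $\Phi\in\mathbb R^{d\times k}$. Put $s=r/\sqrt k$ and $\rho=\lambda r^\kappa$. Let $Z$ have the uniform law $\mu$ on $\{\pm1\}^k$, and define

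$$
f(z)=F(x+s\Phi z,\omega)-F(x,\omega),\qquad g_V(x)=s^{-1}\Phi\,\mathbb E[f(Z)Z].
$$

The expectation is over both $\omega$ and $Z$. A *probe* is an unbiased estimate $G$ of $g_V(x)$ from one scenario whose transcript at $x$ is already stored.

### 3.1 Simultaneous Perturbation and Transcript Averaging

The **simultaneous perturbation (SP)** probe returns $G=s^{-1}f(Z)\Phi Z$. It uses one run and calls the LLM only if the transcript changes.

Once a transcript is known, further runs can identify other perturbations that produce it, without any calls. The **transcript averaging (TA)** probe uses this fact when, in every scenario, each ball of radius $r$ contains at most $n_0$ distinct transcripts. It draws $n=\lceil dn_0/\rho\rceil$ independent copies $Z_i$ and obtains the transcript of $Z_1$. It then averages $s^{-1}f(Z_i)\Phi Z_i$ over the copies with that transcript. For TA only, we assume this bound $n_0$ and add $\log n_0$ to $\Lambda$.

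### 3.2 Transcript Splitting

The **transcript splitting (TS)** probe needs no such bound. It spends additional calls where the transcripts divide the perturbations most finely.

For fixed $\omega$, group the points $z$ by their first $e$ prompts at $x+s\Phi z$. The groups are the depth-$e$ nodes of a tree. Call a node *$j$-large* if its measure exceeds $\exp(-2^j)$. Let $A_0$ be the set of points whose transcript equals $\tau(x,\omega)$.

For $j\ge1$, define a partition $\mathcal P_j$ as follows. The set $A_0$ is one atom, and the other points are grouped by the deepest $j$-large node that contains them. An atom is *complete* if it is $A_0$ or its node has depth $m$. The partitions become finer with $j$, and all atoms are complete once $2^j\ge k$. Write

$$
v(a)=\mathbb E[f(Z)Z\mid Z\in a,\omega],\qquad n_j=2^{\lfloor(j-1)\kappa/2\rfloor}.
$$

The probe starts with one uniform particle at level $1$. A particle at level $j$ finds its atom $a\in\mathcal P_j$.

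- If $a$ is complete, the particle retires and contributes $v(a)/n_j$.
- Otherwise, it is replaced by $n_{j+1}/n_j\in\{1,2\}$ independent uniform points of $a$, which move to level $j+1$.

The output $G$ is $s^{-1}\Phi$ times the sum of the contributions.

If the actions leading to a node are known, $2^k$ runs list its children, and one call reveals the action at a chosen child. Processing a particle therefore takes $O(m2^k)$ runs and at most $m$ calls. A particle in $A_0$ needs no calls.

### 3.3 Reusing Scenarios across Iterations

With fixed scenarios, the iterates depend on the samples used at later steps. The estimates must therefore be accurate uniformly over policies. Such a guarantee is governed by the largest directional variance, which can be far above the average. We accept each estimate only on the half of the space with low empirical variance, and we treat the other half with a separate group of scenarios.

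Choose a block size $b\in\{1,\dots,d\}$ and set

$$
H=\lceil 2d/b+\log_2d\rceil+1,\qquad
\gamma'=\frac{\gamma}{16\sqrt H},\qquad
r=\frac{\gamma'}{2L_J},\qquad
\nu=\frac{\epsilon r}{96L_JB}. \tag{1}
$$

> **Algorithm 1 (cached projected search).** Create $H$ independent groups of $N$ scenarios, and set $x=\theta_0$. Repeat the following steps, keeping all stored responses.
>
> 1. Run every scenario at $x$. Set $W=\mathbb R^d$ and $\widehat g=0$.
> 2. For $h=1,2,\dots$, until $W=\{0\}$:
>    - Choose $V\subseteq W$ of dimension $k=\min\{b,\dim W\}$ by a fixed rule.
>    - Compute probes $G_1,\dots,G_N$ on group $h$, with fresh probe randomness.
>    - Let $V'\subseteq V$ be spanned by the $\lceil k/2\rceil$ lowest eigenvectors of $\widehat\Sigma=N^{-1}\sum_iG_iG_i^\top$ on $V$.
>    - Add $\Pi_{V'}N^{-1}\sum_iG_i$ to $\widehat g$, and replace $W$ by $W\cap(V')^\perp$.
> 3. Put $y=\Pi_\Theta(x-\eta\widehat g)$. If $\|x-y\|\le\eta\gamma/2$, return $x$.
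> 4. Round $y$ to the grid $\theta_0+(\nu/\sqrt d)\mathbb Z^d$, and let $x$ be its projection onto $\Theta$.

Step 2 ends within $H$ stages.

## 4 Analysis of the Call Complexity

Assumptions 1–3 apply throughout. The bounds involve the two quantities

$$
\Psi_{\rm call}=\frac{B^2\lambda^2\Delta L_J^{3-2\kappa}}{\epsilon^{3-\kappa}},\qquad
\Psi_{\rm run}=\frac{B^2\lambda\Delta L_J^{3-\kappa}}{\epsilon^{3-\kappa/2}}.
$$

### 4.1 Bias, Variance, and Cost of the Probes

Let $\beta=1$ for SP, $\beta=0$ for TA, and $\beta=1-\kappa$ for TS.

**Lemma 1.** *With $r$ as in (1), each probe satisfies $\mathbb EG=g_V(x)$ and*

$$
\|g_V(x)-\Pi_V\nabla J(x)\|\le2L_Jr,\qquad
\|G\|\le\frac{2Bd}r,\qquad
\mathbb E\|G\|^2\le k\sigma^2,
$$

*where $\sigma^2=Cd^\beta\Lambda^2B^2\rho/r^2$. The probe makes at most $mQ$ calls, where $Q\lesssim d$ and $\mathbb EQ\lesssim\rho\Lambda$. Both $G$ and $Q$ are determined by $x$, $V$, the scenario, and the probe randomness.*

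The factor $\rho$ appears in both the variance and the cost.

### 4.2 Projected Search

**Theorem 1.** *Take $N=\lceil C\sigma^2d\Lambda/\gamma'^2\rceil$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-stationary policy after*

$$
O\big(H^3\Lambda^4\,m\,d^{1+\beta}\,\Psi_{\rm call}\big)
$$

*sampled-action calls and $O(H^3\Lambda^3d^{1+\beta}\Psi_{\rm run})$ probes.*

Stopping the algorithm at these budgets makes them deterministic. For $b=d$ we have $H\lesssim\Lambda$. SP then uses $\widetilde O(md^2\epsilon^{-(3-\kappa)})$ calls and $\widetilde O(d^2\epsilon^{-(3-\kappa/2)})$ runs. If $n_0$ is polynomially bounded, TA makes the call count linear in $d$ with polynomially many runs.

### 4.3 Lower Bounds

We first show that the improvement cannot be obtained one gradient at a time.

**Proposition 1.** *Let $d=1$ and $m\ge2$. Suppose that an algorithm with score access estimates $J'(\theta_0)$ within $\sqrt\epsilon$, with probability at least $3/4$, on every instance. Then its call budget is*

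$$
\Omega\big(mB^2\lambda L_J^{2-\kappa}\epsilon^{-(2-\kappa/2)}\big),
$$

*however many runs it uses.*

Thus $n$ calls cannot give mean squared error $o(n^{-2/(4-\kappa)})$, and this order is the rate of maximal coupling. For $\kappa=1$, one gradient costs order $\epsilon^{-3/2}$ calls. Algorithm 1 can compute order $\epsilon^{-1}$ successive gradients with $\widetilde O(\epsilon^{-2})$ calls in total.

**Theorem 2.** *There is an absolute constant $C_*$ with the following property. Let $L_f^2\ge L_J\Delta$ and $d\ge C_*\Lambda^2$. Consider an algorithm with score access that uses at most $\exp(d/(C_*\Lambda))$ runs and calls. Suppose that it returns an $\epsilon$-stationary policy with probability at least $1/2$ on every instance with $\Theta=\mathbb R^d$. Then its budgets satisfy*

$$
\text{calls}\ \gtrsim\ \Lambda^{-5}m\,d^{2-\kappa}\Psi_{\rm call},\qquad
\text{runs}\ \gtrsim\ \Lambda^{-5}d^{2-\kappa/2}\Psi_{\rm run}.
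$$

The hard instances also satisfy the smoothness, loss, and action-switch assumptions that Jin and Gao (2026) use for maximal coupling. Since $d$ may be polylogarithmic, their replication exponent $3-\kappa/2$ is optimal under those assumptions.

Combining the two theorems gives the main result.

**Theorem 3.** *Let $L_f^2\ge L_J\Delta$ and $C\Lambda^2\le d\le\sqrt{\epsilon_0/\epsilon}$. Consider algorithms that use at most $\exp(d/(C_*\Lambda))$ runs and calls and that succeed with probability at least $1-\delta$ on every instance. Up to fixed powers of $\Lambda$, their least possible call budget is*

$$
\frac{m\,d^{2-\kappa}B^2\lambda^2\Delta L_J^{3-2\kappa}}{\epsilon^{3-\kappa}}.
$$

*This holds under sampled-action access and under score access.*

For the upper bound, use TS with $b=\lfloor d/(2C_*\Lambda)\rfloor$. Then $H\lesssim\Lambda$, and the number of runs and calls is $2^be^{O(\Lambda)}$, which is within the limit when $C$ is large. Theorem 2 gives the lower bound.

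Jin and Gao state their constants coordinate by coordinate, which affects comparisons in $d$. On a box, a coordinatewise constant $\lambda_1$ gives $\lambda\le d^{1-\kappa/2}\lambda_1$. For $\kappa=1$, our upper bound becomes $\widetilde O(md^2\epsilon^{-2})$ in their normalization. This is the order of first-switch conditioning, obtained without scores or pathwise stability.

## 5 Conclusion

For text prompts with sparse switches, the optimal accuracy exponent is $3-\kappa$ for LLM calls and $3-\kappa/2$ for simulator runs. One cached algorithm attains both from sampled actions, and score access improves neither.

The results have limits. The optimal dimension factor requires $2^{O(d/\Lambda)}$ runs in general, and we do not know whether polynomially many suffice. The bounds match only in the range of $d$ in Theorem 3. Assumption 3 excludes prompts that change under every policy perturbation, and scores can still help for such prompts. We have not tested the method numerically.

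# Appendices

## A Supporting Results and Proofs

Auxiliary notation is local to each proof. Since $r\le\gamma/L_J$ and $\epsilon\le\epsilon_0/d^2$, the radius in (1) satisfies

$$
r\le c_0,\qquad d\max\{(L_fr/B)^2,\ 4L_Jr^2/B\}\le\rho\le1. \tag{2}
$$

### A.1 Proof of Lemma 1

**Bias and range.** Put $\widetilde J(y)=J(x+\Phi y)$. Let $Z^{(i)}$ be $Z$ with its $i$th coordinate replaced by an independent uniform variable on $[-1,1]$. Then

$$
s^{-1}\mathbb E[\widetilde J(sZ)Z_i]=\mathbb E\,\partial_i\widetilde J(sZ^{(i)}).
$$

This differs from $\mathbb E\,\partial_i\widetilde J(sZ)$ by at most $L_Js$. Also $\|\mathbb E\nabla\widetilde J(sZ)-\nabla\widetilde J(0)\|\le L_Jr$, so the bias is at most $2L_Jr$.

By (2), $|f|\le2B$. Every probe is a convex combination of vectors $s^{-1}f(z)\Phi z$, which gives the range bound.

**SP.** Assumptions 2–3 and (2) give $\mathbb Ef(Z)^2\le4B^2\rho$. Moreover, $\|G\|^2=f(Z)^2k^2/r^2$. Take $Q=\mathbf 1\{Z\notin A_0\}$, whose mean is at most $\rho$.

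**Conditional means.** For a unit vector $u$, a nonempty set $a$, and $t>0$, Jensen's inequality gives

$$
\exp\big(t\,\mathbb E[|\langle u,Z\rangle|\mid Z\in a]\big)\le2e^{t^2/2}/\mu(a).
$$

Optimizing $t$ yields $\|v(a)\|^2\le8B^2\log(2/\mu(a))$. We also have $\|v(a)\|^2\le4B^2k$. Consider at most $n$ disjoint sets with union $U$, and use the second bound for those of measure below $\rho/(nk)$. This gives

$$
\sum_a\mu(a)\|v(a)\|^2\le8B^2\mu(U)\log(2nk/\rho)+4B^2\rho. \tag{3}
$$

If $A_0$ is nonempty, then $\|v(A_0)\|^2\le L_f^2r^2k\le B^2\rho$.

**TA.** Condition on $\omega$, on the leaf $a$ containing $Z_1$, and on the set of retained indices. The retained points are independent and uniform on $a$, so the probe is unbiased. If there are $n_a$ of them, their average of $f(Z_i)Z_i$ has second moment at most $\|v(a)\|^2+4B^2k/n_a$.

Since $n_a-1$ is binomial, $\mathbb E[1/n_a\mid a,\omega]\le1/(n\mu(a))$. The second term therefore contributes at most $4B^2kn_0/n\le4B^2\rho$. The first contributes $O(B^2\rho\Lambda)$, by (3) and $\mathbb E\mu(A_0^c)\le\rho$. Take $Q=\mathbf 1\{Z_1\notin A_0\}$.

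**TS.** Let $U_0=A_0^c$, and for $j\ge1$ let $U_j$ be the union of the incomplete atoms of $\mathcal P_j$. We claim that

$$
\mathbb E\mu(U_j)\le4\rho\,2^{-j\kappa/2}. \tag{4}
$$

The case $j=0$ follows from Assumption 3. For $j\ge1$, put $t=2^j$ and obtain $Z'$ by flipping each coordinate of $Z$ independently with probability $1/t$. The small-set expansion theorem (O'Donnell, 2014, Section 9.5) states that

$$
\mathbb P(Z'\in a\mid Z\in a)\le\mu(a)^{1/(t-1)}
$$

for every nonempty set $a$. Each point of $U_j$ lies in a leaf of measure at most $e^{-t}$. Hence

$$
(1-e^{-1})\,\mathbb E\mu(U_j)
\le\mathbb P(Z,Z'\text{ have different transcripts})
\le\lambda\,\mathbb E\|s(Z-Z')\|^\kappa
\le\lambda(2r/\sqrt t)^\kappa,
$$

which proves (4).

Condition on $\omega$. By induction, for $j\ge2$ the expected number of level-$j$ particles in a set $a$ is $n_j\mu(a\cap U_{j-1})$. Let $Q$ count all particles outside $A_0$. There are $O(\log(2k))$ levels, so

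$$
Q\le\sum_jn_j\lesssim d,\qquad
\mathbb EQ=\sum_jn_j\mathbb E\mu(U_{j-1})\lesssim\rho\Lambda.
$$

Let $M_j$ be the sum of the contributions retired before level $j$, plus $v(a)/n_j$ for each level-$j$ particle and its atom $a$. The partitions are nested, so $(M_j)_{j\ge1}$ is a martingale with mean $\mathbb E[f(Z)Z\mid\omega]$. Its final value is the sum of all contributions, which proves unbiasedness.

Conditional independence of the new particles gives, for $j\ge2$,

$$
\mathbb E[\|M_j-M_{j-1}\|^2\mid\omega]
\le\frac1{n_j}\sum_{a\in\mathcal P_j,\ a\subseteq U_{j-1}}\mu(a)\|v(a)\|^2.
$$

The same expression with $j=1$, plus $B^2\rho$, bounds $\mathbb E[\|M_1\|^2\mid\omega]$. At most $(m+1)\exp(2^j)$ nodes are $j$-large. By (3) and (4), level $j$ therefore contributes at most

$$
CB^2\rho\big[2^{-j\kappa}(2^j+\Lambda)+1\big]\lesssim B^2\rho\,k^{1-\kappa}\Lambda
$$

in expectation, since $2^j\le2k$. Summing over the levels and multiplying by $s^{-2}=k/r^2$ completes the proof. ∎

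### A.2 Proof of Theorem 1

We use two inequalities for $N\ge2$ independent copies of a variable $Y$ with $|Y|\le R$. With probability at least $1-4e^{-D}$,

$$
|\overline Y-\mathbb EY|\lesssim\sqrt{\overline{Y^2}D/N}+RD/N \tag{5}
$$

(Maurer and Pontil, 2009, Theorem 4). If $Y\ge0$, Bernstein's inequality gives, with probability at least $1-e^{-D}$,

$$
\overline Y\le2\mathbb EY+2RD/N. \tag{6}
$$

**A uniform event.** Let $\mathcal X$ consist of the projections onto $\Theta$ of the grid points within distance $17\Delta/\gamma$ of $\theta_0$. Then $\log|\mathcal X|\lesssim d\Lambda$. Put $R=2Bd/r$ and $D=Cd\Lambda$. Choose the constant in $N$ so that $N\ge C'\sigma^2D/\gamma'^2$ for a large $C'$. From (2),

$$
R\gamma'\le\sigma^2,\qquad N\rho\ge C'dD. \tag{7}
$$

For each iteration number $t\le32L_J\Delta/\epsilon+1$ and each $x\in\mathcal X$, draw the probe randomness in advance and consider Step 2 at $x$. The subspace $V$ at stage $h$ depends only on the earlier groups and their probes. Conditionally on those, the pairs $(G_i,Q_i)$ are independent and identically distributed.

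Apply (5) to $\langle u,G_i\rangle$ for $u$ in a $\gamma'/(10R)$-net of the unit sphere of $V$. This net has $e^{O(d\Lambda)}$ points. Apply (6) to $\|G_i\|^2$, to $Q_i$, and to the indicators of a transcript change between two points of $\mathcal X$. By a union bound and (7), with probability at least $1-\delta$ the following hold for all $t$, $h$, $x,x'\in\mathcal X$, and all unit $u\in V$:

$$
\begin{aligned}
|\langle u,\overline G-g_V(x)\rangle|&\le C\sqrt{u^\top\widehat\Sigma u\,D/N}+CRD/N+\gamma'/2,\\
\operatorname{tr}\widehat\Sigma&\le4k\sigma^2,\qquad\qquad \sum_iQ_i\lesssim N\rho\Lambda,\\
\#\{i:\tau(x,\omega_{h,i})\ne\tau(x',\omega_{h,i})\}&\le2N\lambda\|x-x'\|^\kappa+2D.
\end{aligned} \tag{8}
$$

The term $\gamma'/2$ covers the passage from the net to the sphere. We work on this event.

**Accuracy.** The eigenvalues of $\widehat\Sigma$ on $V'$ are at most $2\operatorname{tr}\widehat\Sigma/k\le8\sigma^2$. Thus (7) and (8) give $\|\Pi_{V'}(\overline G-g_V(x))\|\le\gamma'$ when $C'$ is large. The bias adds at most $\gamma'$. The subspaces $V'$ are orthogonal and span $\mathbb R^d$, so

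$$
\|\widehat g-\nabla J(x)\|\le2\gamma'\sqrt H=\gamma/8.
$$

If the algorithm returns $x$, nonexpansiveness of the projection gives $\|\mathcal G_\eta(x)\|\le5\gamma/8$.

**Descent.** Otherwise, $\ell=\|x-y\|$ exceeds $\ell_0=\gamma/(4L_J)$. Optimality of the projection gives $\langle\widehat g,y-x\rangle\le-2L_J\ell^2$, and hence

$$
J(y)\le J(x)-2L_J\ell^2+\gamma\ell/8+L_J\ell^2/2\le J(x)-L_J\ell^2.
$$

Assumptions 1–2 and (2) imply $\|\nabla J\|\le3B/r$ on $\Theta$. Step 4 moves $y$ by at most $\nu\le\ell_0$, so it raises $J$ by at most $3B\nu/r=L_J\ell_0^2/2$.

Up to and including any current step, it follows that $\sum_t\ell_t^2\le2\Delta/L_J$ and $\sum_t\ell_t\le8\Delta/\gamma$. By induction all iterates lie in $\mathcal X$, and there are at most $32L_J\Delta/\epsilon$ moves.

**Cost.** The first execution of Step 1 uses at most $mHN$ calls. Later executions use calls only in scenarios whose transcript has changed. By (7), (8), and $r\le\ell_0$, a move and the probes that follow it use $O(mHN\Lambda\,\lambda\ell_t^\kappa)$ calls. Moreover,

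$$
\sum_t\ell_t^\kappa\le\ell_0^{\kappa-2}\sum_t\ell_t^2\lesssim(\gamma/L_J)^\kappa L_J\Delta/\epsilon.
$$

The total is therefore

$$
O\big(mHN\Lambda\,[1+\lambda(\gamma/L_J)^\kappa L_J\Delta/\epsilon]\big).
$$

The second term in the bracket dominates for small $\epsilon_0$. The number of probes is $O(HNL_J\Delta/\epsilon)$. Both claims now follow from

$$
N\lesssim H^2\Lambda^3d^{1+\beta}B^2\lambda(\gamma/L_J)^{\kappa-2}/\epsilon.\qquad∎
$$

### A.3 Proof of Proposition 1

Both lower bounds use deterministic LLMs, so scores reveal only the action. Finite scores can be obtained by giving the other actions a known, arbitrarily small probability. The slack in the constants absorbs this change.

Take $\Theta=\mathbb R$ and $\theta_0=0$. Put $r=3\gamma/L_J$, $\rho=\lambda r^\kappa/2$, $\psi(t)=(1+\sin t)/2$, and $\zeta=\pm4\gamma r/(B\rho)$. For small $\epsilon_0$, we have $\rho\le1$ and $|\zeta|\le1/2$.

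The seed consists of a uniform tag from a large finite set and an independent uniform $U\in[0,1]$. Assign the values $Y=1,-1,0$ to the tags at random, in the proportions $\rho(1+\zeta)/2$, $\rho(1-\zeta)/2$, and $1-\rho$. Rounding errors vanish as the number of tags grows.

The first $m-1$ prompts contain only the tag and the event number. For each tag, fix their responses uniformly in $\mathbb Z_3$, subject to summing to $Y$. The last prompt is non-null exactly when $Y\ne0$ and $U\le\psi(\theta/r)$, and its response is a fixed action. The loss is $BY\mathbf 1\{U\le\psi(\theta/r)\}$.

Then $J(\theta)=B\rho\zeta\psi(\theta/r)$ and $J'(0)=\pm2\gamma$. The transcript changes with probability at most $\rho\min\{1,|\theta-\theta'|/r\}$, so Assumptions 1–3 hold.

Any $m-2$ responses for a tag are uniform and independent of all values $Y$. Observing one value therefore costs $m-1$ calls. As the number of tags grows, the observed values converge in total variation to independent draws. The two signs of $\zeta$ give a Kullback–Leibler divergence of at most $3\rho\zeta^2$ per draw. By Pinsker's inequality, identifying the sign requires $\Omega(1/(\rho\zeta^2))$ draws. Multiplying by $m-1$ gives the claim. ∎

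### A.4 A Tree of Hidden Keys

We construct a function that cannot be made stationary without finding many keys in order. Fix $q\ge1$ and $p=\lfloor d/q\rfloor$. Split $x$ into blocks $x_1,\dots,x_q\in\mathbb R^p$, ignoring any remaining coordinates. Put $n(y)=\sqrt{1+\|y\|^2}$.

Take a complete binary tree of height $q$. List its $T=2^q-1$ internal nodes from left to right as $v_1,\dots,v_T$, and its leaves as $0,\dots,T$. Leaf $i$ is then the first leaf in the right subtree of $v_i$ and the last leaf in the left subtree of $v_{i+1}$. Each internal node has a key $u_v\in\{\pm p^{-1/2}\}^p$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a node $v$ of height $\ell$, put $R_\ell=2^{\ell/2}$ and define the following functions of $y=x_\ell$:

$$
\begin{aligned}
c_v&=\langle u_v,y\rangle-n(y)/2,&
o_v&=\chi\big((c_v-1)/R_\ell\big),\\
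g_v&=4\int_0^{c_v}[\chi(t)-\chi(t-R_\ell-1)]\,dt,&
h_v&=128\big(1+\langle u_v,y\rangle/n(y)\big).
\end{aligned}
$$

We say that $x$ *hits* $v$ if $c_v>0$. Otherwise $o_v=g_v=0$.

Let $K_v=0$ at the leaves. At a node of height $\ell$ with left child $v-$ and right child $v+$, set

$$
K_v=g_v+(1-o_v)K_{v-}+o_v(M_{\ell-1}+256+K_{v+}),
$$

where $M_0=0$ and $M_\ell=2M_{\ell-1}+4R_\ell+260$. Then $0\le K_v\le M_\ell\lesssim2^\ell$.

Let $W_i(x)$ be the probability of reaching leaf $i$ when one moves right at each node $v$ with probability $o_v$. Define

$$
K=K_{\rm root},\qquad
S=\sum_{i=0}^{T-1}W_ih_{v_{i+1}},\qquad
\mathcal N=\sum_{\ell=1}^qn(x_\ell),\qquad
f=\mathcal N-K-S.
$$

Note that $0\le S\le256$.

**Lemma A.1.** *There is an absolute constant $C_0$ such that, for all keys:*

1. *The Hessians of $\mathcal N$, $K$, and $S$ have norm at most $C_0q$. The functions $\mathcal N-K$ and $S$ are $C_02^{q/2}$-Lipschitz.*
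2. *If $\|\nabla f(x)\|<1/2$, then $x$ hits $v_T$.*

**Proof.** The first two derivatives of $n$, $g_v$, and $h_v$ are bounded by absolute constants. At height $\ell$,

$$
\|\nabla o_v\|\lesssim R_\ell^{-1},\qquad\|\nabla^2o_v\|\lesssim R_\ell^{-2}.
$$

The second bound uses $\|\nabla^2c_v\|\le1/(2n)$, $c_v\le n$, and $\chi'(t)\lesssim\max\{t,0\}$.

Thus the gradient and Hessian of $K_v$ in its own block are $O(R_\ell)$ and $O(1)$. Derivatives in lower blocks are convex combinations of those of the children. A mixed derivative in blocks $\ell>\ell'$ is $O(R_{\ell'}/R_\ell)$.

For $S$, any derivative of order at most two of the weights $W_i$, taken in given blocks, has total norm $O(1)$ when summed over $i$. Hence every Hessian block of $K$ and $S$ is $O(1)$, and part 1 follows.

For part 2, suppose that $\|\nabla f(x)\|<1/2$. Consider a node $v$ of height $\ell$ that is reached with probability one. Write $u=u_v$, $y=x_\ell$, $n=n(y)$, and $z=\langle u,y\rangle$. Let $S_\pm\in[0,256]$ be the conditional averages of the leaf terms in its two subtrees. These depend on $y$ only through a term $\vartheta h_v$ in $S_-$, where $\vartheta$ is the conditional weight of the last leaf of the left subtree. Since

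$$
M_{\ell-1}+256+K_{v+}+S_+\ge K_{v-}+S_-,
$$

we have

$$
\nabla_\ell f=\nabla n-a\nabla c_v-(1-o_v)\vartheta\nabla h_v, \tag{9}
$$

where $a\ge0$ always and $a\ge4$ when $1\le c_v\le R_\ell+1$. Direct calculation gives

$$
\langle u,\nabla n\rangle\le1,\qquad
\langle u,\nabla c_v\rangle\ge\tfrac12,\qquad
\langle u,\nabla h_v\rangle\ge128/n^3.
$$

If $1\le c_v\le R_\ell+1$, then $\langle u,\nabla_\ell f\rangle\le-1$, a contradiction. Hence $o_v\in\{0,1\}$. By induction from the root, a single leaf $i$ has weight one.

Suppose that $i<T$, and apply (9) at $v=v_{i+1}$. There $c_v<1$, $o_v=0$, and $\vartheta=1$. There are three cases.

- If $n\le4$, then $\langle u,\nabla_\ell f\rangle\le1-128/64=-1$.
- If $n>4$ and $z\ge0$, then $z<3n/4$. The component of $\nabla_\ell f$ orthogonal to $u$ is $(1+a/2+128z/n^2)(y-zu)/n$. Its norm is at least $\sqrt{3/8}$.
- If $n>4$ and $z<0$, then $\langle y,\nabla c_v\rangle\le0$ and $\langle y,\nabla h_v\rangle=128z/n^3\le0$. Therefore $\|\nabla_\ell f\|\ge\|y\|/n>1/2$.

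Each case is a contradiction. Thus $i=T$ and $o_{v_T}=1$. ∎

### A.5 The Cost of Finding the Keys

Draw the keys independently and uniformly. An *exact query* at $x$ returns $K(x)$. A *noisy query* returns a fresh random sign with mean $\alpha S(x)$, where $0<\alpha\le1/512$.

**Lemma A.2.** *Let $p\ge Cq$. Suppose that an algorithm makes at most $e^{p/32}$ queries, of which at most $n_1=Tp^2/(C\alpha^2)$ are noisy. Then its last query hits $v_T$ with probability at most $1/5$.*

**Proof.** By Hoeffding's inequality, a point chosen independently of $u_v$ hits $v$ with probability at most $e^{-p/8}$.

Define $K^{(i)}$ and $S^{(i)}$ by setting $o_{v_j}=g_{v_j}=0$ for all $j\ge i$. They agree with $K$ and $S$ at points that hit none of these nodes. The function $K^{(i)}$ depends only on the first $i-1$ keys. Since $W_j$ contains the factor $o_{v_j}$,

$$
S^{(i)}(x)=s_i(x)+\langle u_{v_i},a_i(x)\rangle\in[0,256],\qquad\|a_i(x)\|\le128,
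$$

where $s_i$ and $a_i$ also depend only on the first $i-1$ keys.

Consider a modified game that starts in phase $1$. In phase $i\le T$, a query that misses $v_i$ is answered from $K^{(i)}$ or $S^{(i)}$. A query that hits $v_i$ completes the phase and is passed to phase $i+1$. Phase $T+1$ gives true answers.

During phase $i$, the later keys are independent of the history. The probability that a query answered in some phase hits a later key is therefore at most $Te^{p/32-p/8}\le1/10$. Outside this event, the modified and true games can be coupled to agree, and hitting $v_T$ requires completing all $T$ phases.

Condition on the earlier keys and on the history at the start of phase $i$. The key $u=u_{v_i}$ is still uniform. Imagine answering all further queries from $K^{(i)}$ and $S^{(i)}$, and stop just before noisy answer number $n_*+1$. Let $Y$ be the resulting record of queries and answers.

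Flipping coordinate $j$ of $u$ changes the mean of a noisy answer by $2\alpha|a_{i,j}(x)|/\sqrt p$. Two signs with means $t,t'\in[0,1/2]$ have divergence at most $\frac43(t-t')^2$. Write $u^{(j)}$ for the flipped key. Independence of the coordinates, convexity of the divergence, and the chain rule give

$$
I(u;Y)\le\sum_jI(u_j;Y\mid u_{-j})
\le\sum_j\mathbb E\,\mathrm{KL}(P_{Y\mid u}\Vert P_{Y\mid u^{(j)}})
\lesssim\frac{n_*\alpha^2}p.
$$

If $u$ and $Y$ were independent, some query in $Y$ would hit $v_i$ with probability at most $e^{-p/16}$. By data processing, the actual probability is at most $16(I(u;Y)+\log2)/p$. This is at most $1/20$ when $p$ is large and $n_*$ is a small constant multiple of $p^2/\alpha^2$.

Call a phase *short* if it is completed with at most $n_*$ noisy answers. The expected number of short phases is at most $T/20$. Completing all phases with at most $Tn_*/2$ noisy answers requires $T/2$ short phases. By Markov's inequality, this has probability at most $1/10$. ∎

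### A.6 Proof of Theorem 2

Let $q$ be the largest integer with $C_1q2^q\le L_J\Delta/\epsilon$, where $C_1$ is a large absolute constant. Then $q\lesssim\Lambda$ and $T\gtrsim L_J\Delta/(q\epsilon)$. Set

$$
w=\frac{16C_0q\gamma}{L_J},\qquad
A=4\gamma w,\qquad
\rho=\frac\lambda2\Big(\frac\gamma{L_J\sqrt d}\Big)^\kappa,\qquad
\alpha=\frac{2Ae^\rho}{B\rho}.
$$

Since $q\le\sqrt d$ and $\epsilon\le\epsilon_0/d^2$, we have $\rho\le1$ and $\alpha\le1/512$. Take $\theta_0=0$ and write $x=\theta/w$.

Let $\varphi$ be the convolution of two densities on the ball of radius $1/(16C_0q)$, one uniform and one smooth. Shifting the uniform density on a ball of radius $t$ by $z$ changes it by at most $\sqrt d\|z\|/t$ in $L^1$. Hence

$$
\|\varphi(x-\cdot)-\varphi(x'-\cdot)\|_1\le\min\{2,\ \sqrt d\,L_J\|\theta-\theta'\|/\gamma\}. \tag{10}
$$

**The simulator.** The seed is a unit-rate Poisson process of points $(y,t)\in\mathbb R^d\times(0,\infty)$. Each point carries an independent uniform tag from a large finite set. A point is *active* at $x$ if $t\le\rho\varphi(x-y)$.

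If exactly one point is active, the prompt at event $e$ is $(\bar y,\text{tag},e)$, where $\bar y$ is $y$ rounded to a fine grid. The actions are signs, and the loss is

$$
A\big(\mathcal N(x)-K(x)\big)-\frac B2\prod_{e=1}^mA_e.
$$

Otherwise all events are null, and the second term is omitted.

**The LLM.** For each $\bar y$, assign signs to the tags uniformly at random, subject to their average being as close as possible to $\alpha S(\bar y)$. For each pair $(\bar y,\text{tag})$, fix its $m$ responses uniformly, subject to their product being the assigned sign. Every outcome of these choices is a deterministic LLM.

**The assumptions.** Exactly one point is active with probability $\rho e^{-\rho}$, and its location then has density $\varphi(x-\cdot)$. Therefore

$$
J(\theta)=A\,(\mathcal N-K-\varphi*\bar S)(x),
$$

where $\alpha\bar S(y)$ is the average sign at $\bar y$. A fine grid and many tags make $\sup|\bar S-S|$ arbitrarily small, uniformly in the keys. The first two derivatives of $\varphi*(\bar S-S)$ are then also arbitrarily small.

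By Lemma A.1, $\|\nabla^2J\|\le4C_0qA/w^2=L_J$. The initial gap is $O(A2^q)$, and the first term of the loss is $O(\gamma2^{q/2})$-Lipschitz in $\theta$. For large $C_1$, these quantities are at most $\Delta$ and $\sqrt{L_J\Delta}\le L_f$, respectively. This proves Assumptions 1 and 2.

The transcript changes only if the set of active points changes. By (10), this has probability at most $\lambda\|\theta-\theta'\|^\kappa$, which proves Assumption 3.

Finally, $\|\nabla(\varphi*S)-\nabla S\|\le1/8$. If $x$ does not hit $v_T$, Lemma A.1 gives $\|\nabla J(\theta)\|>A/(4w)=\gamma$. A successful output must therefore hit $v_T$.

**Calls.** We simulate the algorithm in the game of Lemma A.2, treating its output as a last exact query. The seeds are independent of the keys, so a run can be simulated with one exact query.

The first $m-1$ responses requested for a pair $(\bar y,\text{tag})$ are independent fair signs. The remaining response reveals the assigned sign. As the number of tags grows, the signs revealed for distinct pairs converge in total variation to noisy queries at the points $\bar y$.

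For large $C_*$, we have $p\ge Cq$ and the total number of queries is at most $e^{p/32}$. With at most $mn_1$ calls, the success probability averaged over the instances is then at most $1/5+o(1)$. The call budget must therefore exceed $mn_1$, and

$$
n_1\gtrsim\frac{L_J\Delta}{q\epsilon}\cdot\frac{d^2}{q^2}\cdot\frac{L_J^2B^2\rho^2}{q^2\epsilon^2}
\gtrsim\Lambda^{-5}d^{2-\kappa}\Psi_{\rm call}.
$$

**Runs.** Each run inspects a region of measure $\rho$ in one Poisson process. Even if all points in previously inspected regions are disclosed, the run finds at most $\rho$ new points in conditional expectation. With at most $n_1/(10\rho)$ runs, at most $n_1$ distinct points are found with probability at least $9/10$.

Each point yields at most one noisy query, so the success probability is at most $3/10+o(1)$. The run budget must therefore exceed

$$
\frac{n_1}{10\rho}\gtrsim\Lambda^{-5}d^{2-\kappa/2}\Psi_{\rm run}.\qquad∎
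$$
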